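\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{invariant}[theorem]{Invariant}
\newcommand{\sort}{\mathtt{sort}}
\newcommand{\scan}{\mathtt{scan}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}

\title{Parallel Triangle Counting in Graph Streams\\ with Less Memory and Less Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tangwongsan, Pavan, and Tirthapura estimate the number $\tau$ of triangles in an insertion-only stream of $m$ edges, to relative error $\eps$, with $r=O(m\Delta/(\eps^2\tau))$ words, where $\Delta$ is the maximum degree. A batch of $s$ edges costs them $O(\sort(r)+\sort(s))$ cache misses and $O(\log^2(r+s))$ depth. We reduce both the memory and the sorting, for constant failure probability.

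Our algorithm is given a number $\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V}\}$, where $\Delta_E$ and $\Delta_V$ are the largest numbers of triangles on an edge and on a vertex. It needs $r=O(m\Lambda/(\eps^2\tau))$ words, which is optimal up to logarithmic factors when $\Lambda$ is tight and $\eps$ is constant. If $\Lambda$ also bounds the degeneracy $\kappa$, the earlier per-batch bounds hold in expectation, and in the worst case if $m$ is known. The choice $\Lambda=\Delta$ always meets these conditions. When $m$ is known, the algorithm sorts an expected $O(m/\Lambda^2+r(1+\kappa/\Lambda))$ records over the entire stream and otherwise only scans. Given a constant-factor lower estimate of $\tau$, a sequential version attains the same space bound and $O(m+m\kappa/(\eps^2\tau))$ total time, both in expectation.
\end{abstract}

\section{Introduction}

Triangle counts are used to measure clustering in networks, and the networks of interest are often too large to store and still growing. An algorithm that follows such a graph has to keep a small summary and update it as fast as the edges arrive. Tangwongsan, Pavan, and Tirthapura~\cite{TPT13} showed how to do this on a multicore machine. Their main theorem says that $r$ neighborhood-sampling estimators can absorb a batch of $s$ edges with $O(\sort(r)+\sort(s))$ cache misses and $O(\log^2(r+s))$ depth. On a graph with $m$ edges, $\tau$ triangles, and maximum degree $\Delta$, taking $r=O(m\Delta/(\eps^2\tau))$ gives relative error $\eps$ with constant probability.

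The space complexity of the problem has since been settled. Let $\Delta_E$ and $\Delta_V$ be the largest numbers of triangles that contain one edge and one vertex, respectively. Jayaram and Kallaugher~\cite{JK21} use $O(m(\Delta_E+\sqrt{\Delta_V})/(\eps^2\tau))$ words. For constant $\eps$, this matches the lower bounds of~\cite{BOV13,KP17} up to a logarithmic factor. Their algorithm is sequential, and their theorem does not bound its running time.

This paper gives a parallel cache-oblivious algorithm with the smaller space bound. We call $\hat\tau$ an \emph{$(\eps,\delta)$-approximation} if $|\hat\tau-\tau|\le\eps\tau$ with probability at least $1-\delta$. All our comparisons are for constant $\delta$.

\medskip\noindent\textbf{Direct Approaches.}
One could try to parallelize the estimator of~\cite{JK21} as it stands. It stores $r$ edges at randomly selected vertices. For every arriving edge $vw$, it counts the stored common neighbors of $v$ and $w$. Every edge therefore needs a lookup, and the standard cache-efficient way to do the lookups is to sort the whole batch. Moreover, each lookup is a set intersection. Walking through the shorter list takes $O(\kappa r)$ expected steps over the stream, where $\kappa$ is the degeneracy, so $\kappa$ \emph{multiplies} $\Delta_E+\sqrt{\Delta_V}$.

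Alternatively, one could choose a subgraph by hashing the vertices and count the triangles in it~\cite{PT12,KP17}. Most edges are then rejected without a lookup. However, an algorithm that samples edges non-adaptively and depends only on the triangles in its sample needs $\Omega(m/\tau^{2/3})$ edges~\cite{KP17}. This holds even for disjoint triangles, where $O(m/\tau)$ words suffice.

\subsection{Contributions}

Our algorithm takes a memory budget $r$ and a number $\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V}\}$. It is accurate once $r\ge224\,m\Lambda/(\eps^2\tau)$. Under the standard model assumptions in Section~\ref{sec:prelim}, we prove the following.

\begin{itemize}
\item \emph{Less memory at the same batch cost.} If also $\Lambda\ge\kappa$, a batch costs $O(\sort(r)+\sort(s))$ cache misses and $O(\log^2(r+s))$ depth. These bounds hold in expectation, and in the worst case if the stream length is known (Theorem~\ref{thm:main}). Thus $\Delta$ in the result of~\cite{TPT13} is replaced by $\max\{\Delta_E,\sqrt{\Delta_V},\kappa\}$. This is never larger, and it can be smaller by a factor of $\Theta(\sqrt m)$.

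\item \emph{Less sorting.} For known $m$, the expected number of records sorted over the whole stream is $O(m/\Lambda^2+r(1+\kappa/\Lambda))$. In~\cite{TPT13}, $\Theta(r+s)$ records are sorted in every batch. Suppose that $\Lambda^2\ge\log m$, that $\eps^2\tau\ge(\Lambda+\kappa)\log m$, and that batches have at least $r=\Theta(m\Lambda/(\eps^2\tau))$ edges. Then our expected cache cost is within a constant factor of the cost of reading the stream (Corollary~\ref{cor:scan}).

\item \emph{Small space and time together.} Given a constant-factor lower estimate of $\tau$, a sequential version has the space bound of~\cite{JK21} and runs in $O(m+m\kappa/(\eps^2\tau))$ total time, both in expectation (Theorem~\ref{thm:seq}). This is constant amortized time per edge whenever $\eps^2\tau\ge\kappa$. For $\tau$ polynomially smaller than $\kappa$ and $\tau\kappa^2\le m$, a polynomially faster combinatorial algorithm would refute the Boolean matrix multiplication (BMM) conjecture (Proposition~\ref{prop:lower}).
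\end{itemize}

The new ingredient is a sampling rule in which a single vertex hash makes three decisions. It selects the edges to store. It shows, without a lookup, that most other edges cannot close a sampled triangle. For each remaining edge, it names the only color that the third vertex can have. As a result, a candidate third vertex is examined with the same probability with which a triangle is sampled.

\subsection{Related Work}

Streaming triangle counting began with Bar-Yossef, Kumar, and Sivakumar~\cite{BKS02}. Neighborhood sampling is due to Pavan et al.~\cite{PTTW13}, who obtain constant amortized time per edge in space proportional to $m\Delta/\tau$. Bulteau et al.~\cite{BFKP} obtain constant time per edge in $O(\sqrt m)$ space when $\eps$ and the transitivity coefficient are constant. Other bounds are possible with several passes~\cite{BS20} or a random edge order~\cite{EGLM26}. We use one pass and an arbitrary order.

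Our sampling rule builds on several known ideas. From Jayaram and Kallaugher~\cite{JK21}, the closest work, we take the plan of selecting the vertex at which the first two edges of a triangle meet, storing only those edges, and splitting the variance by how triangles overlap. Keeping monochromatic edges is due to Pagh and Tsourakakis~\cite{PT12}. Mixing vertex and edge sampling is due to Kallaugher and Price~\cite{KP17}. Nested levels that rise when memory overflows come from Gibbons and Tirthapura~\cite{GT01}. We use the shorter-list analysis of Chiba and Nishizeki~\cite{CN85}, and we follow~\cite{TPT13} in reducing a batch update to multisearch.

Outside the small-space setting, Shun and Tangwongsan~\cite{ST15} give cache-efficient multicore algorithms for static graphs. Pagh and Silvestri~\cite{PS14} enumerate triangles in external memory by grouping them according to the colors of their vertices. Dhulipala et al.~\cite{DLSY} maintain exact counts under batch updates in linear space. T\v{e}tek~\cite{Tet} and Censor-Hillel, Even, and Vassilevska Williams~\cite{CEV24} study offline approximate counting with fast matrix multiplication.

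\section{Preliminaries and Notation}\label{sec:prelim}

The edges of a simple undirected graph arrive once each, in nonempty batches. The stream and the batch boundaries do not depend on the algorithm's random choices. We write $G=(V,E)$ for the graph received so far, and $m,\tau,\Delta,\Delta_E,\Delta_V,\kappa$ refer to $G$. The last edge of a triangle to arrive is its \textbf{closing edge}. The vertex opposite that edge is its \textbf{apex}.

The \textbf{degeneracy} $\kappa$ is the least maximum out-degree of an acyclic orientation of $G$. It does not increase on passing to a subgraph, and $\kappa\le\sqrt{2m}$. Each of $\Delta_E$, $\sqrt{\Delta_V}$, and $\kappa$ is at most $\Delta$. For an edge $e$, let $d_G(e)$ be the smaller of the degrees of its endpoints. Bounding $d_G(e)$ by the degree of the tail of $e$ in an optimal orientation gives the inequality of~\cite{CN85}:
\begin{equation}\label{eq:cn}
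\sum_{e\in E}d_G(e)\le\sum_{v\in V}\kappa\deg(v)=2\kappa m .
\end{equation}

The user may supply an upper bound on the final number of edges. If so, $\bar m$ denotes that fixed bound. Otherwise $\bar m=m$, which grows with the stream.

\medskip\noindent\textbf{Parallel Cost Model.}
As in~\cite{TPT13}, we measure depth and cache complexity in the parallel cache-oblivious model~\cite{BFGS11}, with cache size $M$, line size $B$, and $M=\Omega(B^2)$. We write
\[
\sigma(N)=\max\{1,\log_{M/B}(1+N/B)\},\qquad
\scan(N)=1+\frac NB,\qquad
\sort(N)=1+\frac{\sigma(N)N}{B}.
\]
A word has $L$ bits and can hold a vertex name, $\bar m$, or a parameter of the algorithm. Arithmetic in the field of size $4^L$ takes constant time. We assume $r\ge L$, and informal space bounds omit this additive term. In cache bounds we also assume $r\ge B$, that is, the budget is at least one cache line. The algorithm does not use $M$ or $B$.

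\section{Technical Background}

This section defines and analyzes the new sampling rule, and then recalls the known primitives that implement it.

\subsection{Level Sampling}

Round $\Lambda$ up so that $\Lambda=4^\ell$ for an integer $\ell\ge0$. Let $h$ map vertex names to $\F_4^L$, with uniform and $6$-wise independent values. A random polynomial of degree at most $5$ over the field of size $4^L$ gives such a function in $O(1)$ words~\cite{WC81}. We write $[x]_k$ for the first $k$ digits of $x\in\F_4^L$. A condition on zero digits always holds.

Fix $\omega\in\F_4\setminus\{0,1\}$, so that $\omega+\omega^2=1$, and define
\[
x\circ y=\omega x+\omega^2y
\]
digit by digit. This takes $O(1)$ bitwise operations. We use two properties. First, $x\circ x=x$. Second, in each digit, any two of $x$, $y$, and $x\circ y$ determine the third.

\begin{definition}
For a \textbf{level} $i\in\{0,\dots,2\ell+L\}$, put
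\[
a=\min\{i,\ell\},\qquad b=\min\{i-a,\ell\},\qquad z=i-a-b,\qquad \pi_i=4^{-i}.
\]
Let $u,v,w$ be distinct vertices, not necessarily adjacent. At level $i$:
\begin{itemize}
\item the arc $u\to v$ is \textbf{kept} if $[h(u)]_b=[h(v)]_b$ and $[h(u)]_z=0$;
\item the pair $\{v,w\}$ is \textbf{live} if $[h(v)]_b=[h(w)]_b$ and $[h(v)]_{\min\{b,z\}}=0$;
\item the triple $(u;v,w)$, where $v<w$, is \textbf{sampled} if $u\to v$ and $u\to w$ are kept and
\begin{equation}\label{eq:color}
[h(u)]_a=[h(v)\circ h(w)]_a .
\end{equation}
\end{itemize}
At all higher levels, nothing is kept, live, or sampled. A triangle with apex $u$ and closing edge $\{v,w\}$, $v<w$, is sampled if $(u;v,w)$ is.
\end{definition}

Liveness is symmetric in $v$ and $w$. We always have $b\le a$, and $z>0$ implies $b=\ell$. Since $a$, $b$, and $z$ are nondecreasing in $i$, the levels are \emph{nested}: anything kept, live, or sampled at one level is so at every lower level. Every triangle is sampled at level $0$. Its \textbf{height} is the last level at which it is sampled.

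It helps to regard $[h(v)]_\ell$ as one of $\Lambda$ colors. The first $\ell$ levels tie the color of the apex to the colors on the closing edge, which saves time but no space. The next $\ell$ levels force the three colors to coincide. The remaining levels thin out the apexes. Beyond level $3\ell$, only one color is in use, and most live edges are looked up without being stored.

Let $S_i$ be the set of arcs $u\to v$ with $\{u,v\}\in E$ that are kept at level $i$. Let $Y_i$ be the number of triangles of $G$ sampled at level $i$. The \textbf{target level} $i^*$ is the least $i\ge0$ with $\pi_i\le r/(\bar m\Lambda)$. It is at most $\ell+L$, and it does not decrease as edges arrive.

\begin{invariant}
A state $(I,S,H)$ satisfies the \textbf{level sampling invariant (LSI)} on $G$ if:
\begin{enumerate}
\item \textbf{Level:} $I$ is the least $i\ge i^*$ with $|S_i|\le16r$.
\item \textbf{Arcs:} $S$ is an array holding $S_I$. Each arc $u\to v$ carries the stream position of its edge, and the array is sorted lexicographically by the key $(v,h(u),u)$.
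\item \textbf{Counters:} for $I\le i\le2\ell+L$, the entry $H[i]$ is the number of triangles of height $i$.
\end{enumerate}
\end{invariant}

Such a state occupies $O(r+L)=O(r)$ words. Its estimate is
\[
\hat\tau=4^I\sum_{i\ge I}H[i]=Y_I/\pi_I,
\]
which is $0$ if $G$ has no triangles.

\begin{lemma}\label{lem:accuracy}
Suppose that $\tau>0$, $\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V}\}$, and $r\ge224\,\bar m\Lambda/(\eps^2\tau)$. If the state satisfies LSI, then with probability at least $3/4$ both $I=i^*$ and $|\hat\tau-\tau|\le\eps\tau$.
\end{lemma}

We derive the lemma from two claims.

\begin{claim}\label{cl:basic}
The following hold at every level $i\le2\ell+L$.
\begin{enumerate}
\item[(a)] An arc is kept with probability at most $\Lambda\pi_i$. A pair is live with probability at most $\Lambda\pi_i+\Lambda^{-2}$. The endpoints of a kept arc form a live pair.
\item[(b)] If \eqref{eq:color} holds and one of $u\to v$ and $u\to w$ is kept, then $(u;v,w)$ is sampled and $\{v,w\}$ is live.
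\item[(c)] A triple is sampled with probability exactly $\pi_i$.
\item[(d)] Given the hash value of any one of its vertices, a triple is sampled with probability at most $4^{-a-b}$. Given the values of any two, the probability is at most $4^{-a}$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) An arc is kept with probability $4^{-b-z}=4^a\pi_i\le\Lambda\pi_i$. If $z\le b$, a pair is live with this same probability. If $z>b$, then $b=\ell$ and the probability is $\Lambda^{-2}$. The last assertion follows from the definitions.

(b) Suppose that $u\to v$ is kept; the other case is symmetric. On the first $b\le a$ digits, $h(v)=h(u)$, so \eqref{eq:color} reads $h(u)=h(u)\circ h(w)$ there. The only solution is $[h(w)]_b=[h(u)]_b$. Hence $u\to w$ is kept as well. Both $h(v)$ and $h(w)$ agree with $h(u)$ on $b$ digits, and $[h(u)]_z=0$, so $\{v,w\}$ is live.

(c) By (b), the triple is sampled exactly when $[h(u)]_z=0$, $[h(v)]_b=[h(u)]_b$, and \eqref{eq:color} holds. Reveal $h(u)$, $h(v)$, and $h(w)$ in this order. The three conditions have conditional probabilities $4^{-z}$, $4^{-b}$, and $4^{-a}$.

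(d) Given two of the values, \eqref{eq:color} prescribes $a$ digits of the third. In a sampled triple, all three values agree on $b$ digits. So, given one value, $b$ digits of a second are prescribed, and then $a$ digits of the third.
\end{proof}

\begin{claim}\label{cl:variance}
For $i\le2\ell+L$, we have $\E[Y_i]=\tau\pi_i$ and
\[
\operatorname{Var}(Y_i)\le\tau\pi_i\left(1+\frac{3\Delta_E}{\Lambda}+\frac{3\Delta_V}{\Lambda^2}\right).
\]
\end{claim}

\begin{proof}
Write $Y_i$ as a sum of indicators, one for each triangle. By Claim~\ref{cl:basic}(c), each has mean $\pi_i$ and variance at most $\pi_i$. The indicators of vertex-disjoint triangles are independent, because $h$ is $6$-wise independent. For distinct triangles $t,t'$ that overlap, condition on the hash values of the vertices of $t$ and apply Claim~\ref{cl:basic}(d) to $t'$.

If they share an edge, their covariance is at most $\pi_i(4^{-a}-\pi_i)$. This is $0$ when $i\le\ell$, and otherwise it is at most $\pi_i/\Lambda$. If they share exactly one vertex, their covariance is at most $\pi_i(4^{-a-b}-\pi_i)$. This is $0$ when $i\le2\ell$, and otherwise it is at most $\pi_i/\Lambda^2$. There are at most $3\tau\Delta_E$ ordered pairs of the first kind and at most $3\tau\Delta_V$ of the second.
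\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
For $k\ge0$, Claim~\ref{cl:basic}(a) gives $\E|S_{i^*+k}|\le2m\Lambda\pi_{i^*}4^{-k}\le2r\cdot4^{-k}$. By Markov's inequality,
\begin{equation}\label{eq:overflow}
\Pr[I>i^*+k]\le\Pr\bigl[|S_{i^*+k}|>16r\bigr]\le4^{-k}/8 .
\end{equation}
This inequality holds for all $r$ and $\Lambda$. In particular, $I\ne i^*$ with probability at most $1/8$.

If $i^*=0$, then $Y_{i^*}=\tau$. Otherwise $\pi_{i^*}>r/(4\bar m\Lambda)$ by the minimality of $i^*$. Claim~\ref{cl:variance} gives $\operatorname{Var}(Y_{i^*})\le7\tau\pi_{i^*}$, so by Chebyshev's inequality,
\[
\Pr\bigl[|Y_{i^*}/\pi_{i^*}-\tau|>\eps\tau\bigr]
\le\frac{7}{\eps^2\tau\pi_{i^*}}
\le\frac{28\,\bar m\Lambda}{\eps^2\tau r}\le\frac18 .
\]
A union bound finishes the proof.
\end{proof}

\subsection{Parallel Primitives}

We use the following deterministic primitives on arrays of $N$ records of $O(1)$ words~\cite{BGS10,BFGS11}; see also~\cite[Section~3.2]{TPT13}. Sorting has cache complexity $O(\sort(N))$. Mapping, prefix sums, filtering in order, and merging two sorted arrays have cache complexity $O(\scan(N))$. So does \textbf{multisearch} on sorted inputs, which finds for each query key its match or its predecessor in a table. All have depth $O(\log^2N)$.

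Our tables will already be sorted, but our queries will not be.

\begin{lemma}\label{lem:search}
A sequence of $k$ queries to a sorted table of $N$ records can be answered, in the original order, with cache complexity $O(\sort(k)+\scan(N))$ and depth $O(\log^2(N+k))$.
\end{lemma}

\begin{proof}
Number the queries, sort them by key, run multisearch, and sort the answers by query number.
\end{proof}

Fetching $k$ array entries by index is the special case in which the index is the key.

\section{Parallel Streaming Algorithm}

We can now state the main theorem. The graph parameters in it refer to the graph just after the batch in question.

\begin{theorem}\label{thm:main}
Let $r$ be a memory budget and let $\Lambda$ be a power of $4$. There is a parallel cache-oblivious algorithm that keeps $O(r)$ words between batches, processes a batch of $s$ edges using arrays of length $O(r+s)$, and has the following properties.
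\begin{enumerate}
\item \textbf{Accuracy.} The estimate after any given batch is an $(\eps,1/4)$-approximation, provided that
\[
\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V}\}\qquad\text{and}\qquad r\ge\frac{224\,\bar m\Lambda}{\eps^2\tau}.
\]
\item \textbf{Cost of a batch.} The expected depth is $O((1+\kappa/\Lambda)\log^2(r+s))$. The expected cache complexity is
\[
O\!\left(\scan(r+s)+\frac{\sigma(r+s)}{B}\,Z\right)
\quad\text{for a number}\quad
Z\le\frac{2s}{\Lambda^2}+2r\left(1+\frac\kappa\Lambda\right).
\]
\item \textbf{Cost of the stream.} The numbers $Z$ of all batches so far add up to at most
\[
\frac{2m}{\Lambda^2}+2r\left(1+\frac\kappa\Lambda\right)
\]
if a bound $\bar m$ is supplied. Otherwise the same holds with the second term multiplied by $O(\log 2m)$.
\item \textbf{Worst-case variant.} If a bound $\bar m$ is supplied, a variant always processes a batch with cache complexity $O(\sort(r)+\sort(s))$ and depth $O(\log^2(r+s))$. It also satisfies parts 2 and 3. It gives an $(\eps,1/3)$-approximation if the conditions of part 1 hold and $\Lambda\ge\kappa$.
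\end{enumerate}
\end{theorem}

Up to a constant factor, $Z$ bounds the expected number of records that are sorted. If $\Lambda\ge\kappa$, then $Z=O(r+s)$, so part 2 gives the bounds of~\cite{TPT13} in expectation without knowledge of $m$.

The median of $O(\log(1/\delta))$ independent copies has failure probability $\delta$. This multiplies our memory and cache bounds by $O(\log(1/\delta))$. In~\cite{TPT13}, that factor enters only through $r$, which is why we compare the results for constant $\delta$.

\subsection{Algorithm Overview}

The algorithm draws $h$ once and starts with $I=0$, no arcs, and zero counters. Given a state satisfying LSI and a batch $W$, it restores LSI in three steps:
\begin{description}
\item[Step 1:] Discard the edges of $W$ that are not live.
\item[Step 2:] Add the new arcs and determine the new level.
\item[Step 3:] Count the sampled triangles whose closing edge is in $W$.
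\end{description}
The order of $S$ does not depend on the level, so $S$ never has to be sorted again. From here on, $G$ includes $W$.

\subsection{Step 1: Filter the Batch}

Update $m$ and $i^*$, and set $I\gets\max\{I,i^*\}$. Label each edge of $W$ with its stream position, and retain the edges that are live at level $I$. Let $X$ be their number.

This step has cache complexity $O(\scan(s))$, and no later step reads the whole batch. By nesting and Claim~\ref{cl:basic}(a,b), a discarded edge neither supplies a kept arc nor closes a sampled triangle at any level from $I$ upward.

\subsection{Step 2: Update the Arcs and the Level}

Form both arcs of each of the $X$ edges, sort them by key, and merge them into $S$. Filter $S$ down to the arcs kept at level $I$. While $|S|>16r$, increase $I$ by one and filter again. Finally, drop those of the $X$ edges that are no longer live.

After each filter, $S=S_I$. Any level below the starting point of the loop is either below $i^*$ or had more than $16r$ arcs before this batch. In the latter case it still does, because each $S_i$ only grows as edges arrive. Thus the first two parts of LSI hold when the loop ends.

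Let $J$ be the number of iterations of the loop. The step has cache complexity $O(\sort(X)+(1+J)\scan(r+X))$ and depth $O((1+J)\log^2(r+s))$.

\subsection{Step 3: Count the New Triangles}

Consider a remaining edge $e=\{v,w\}$ with $v<w$, and let $a=\min\{I,\ell\}$. For each endpoint $y\in e$, define the \textbf{candidates}
\[
C_y(e)=\{\,u\to y\in S:\ [h(u)]_a=[h(v)\circ h(w)]_a\,\}.
\]
Because $S$ is sorted by $(y,h(u),u)$, this set is an interval of $S$. The arcs in the shorter of $C_v(e)$ and $C_w(e)$ are the \textbf{probes} of $e$, with ties resolved in favor of $v$. Let $y'$ be the endpoint of $e$ other than $y$. A probe $u\to y$ \textbf{succeeds} if $u\to y'$ is in $S$ and both arcs have stream positions earlier than that of $e$.

\begin{lemma}\label{lem:probes}
The successful probes correspond one-to-one to the triangles that are sampled at level $I$ and have their closing edge in $W$. If there are $P$ probes in all, the counters can be updated with cache complexity
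\[
O\bigl(\scan(r)+\sigma(r+s)(X+P)/B\bigr)
\]
and depth $O\bigl((1+P/(r+X))\log^2(r+s)\bigr)$, using arrays of length $O(r+X)$.
\end{lemma}

\begin{proof}
A successful probe exhibits a triangle with apex $u$ and closing edge $e$. Its two arcs are kept and \eqref{eq:color} holds, so it is sampled. Conversely, take a sampled triangle with apex $u$ and closing edge $e=\{v,w\}\in W$. The edge $e$ is live by Claim~\ref{cl:basic}(b), and the two arcs from $u$ lie in $C_v(e)$ and $C_w(e)$. Exactly one of them is a probe of $e$, and it succeeds.

To find the probes, locate the ends of all the intervals with at most $4X$ predecessor queries to $S$. Drop the edges that have no probes. Prefix sums of the remaining interval lengths then number the probes from $0$ to $P-1$ without listing them. By Lemma~\ref{lem:search}, this costs $O(\sort(X)+\scan(r))$.

Process the probes in consecutive rounds of $r+X$, of which the last may be shorter. A round with $k$ probes applies Lemma~\ref{lem:search} three times. A search in the prefix sums converts each probe number into an edge $e$ and an index in $S$. A second search fetches the arc $u\to y$ at that index. A third looks for the key $(y',h(u),u)$ in $S$. A filter then selects the successful probes.

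For each of these, compute the height of the triangle by binary search over the levels. This takes $O(\log L)=O(\log r)$ operations on $O(1)$ words. Sort the heights, count equal values by prefix sums, and merge the counts into $H$.

A round has cache complexity $O(\sort(k)+\scan(r+X))$ and depth $O(\log^2(r+s))$. In a full round, $k=r+X\ge B$, so the cache complexity is $O(\sigma(r+s)k/B)$. At most one round is not full. Adding over the $\lceil P/(r+X)\rceil$ rounds gives the bounds.
\end{proof}

The level never decreases, so the counters $H[i]$ with $i\ge I$ were already correct for the old triangles. Step 3 adds exactly the new triangles of height at least $I$. Hence LSI is restored, and Lemma~\ref{lem:accuracy} gives part 1 of Theorem~\ref{thm:main}.

\subsection{Cost Analysis}

The level $I$ depends on $h$, so we bound the costs in terms of the deterministic level $i^*$. Write $\pi=\pi_{i^*}\le r/(\bar m\Lambda)$. Since $J\le I-i^*$, inequality \eqref{eq:overflow} gives $\E[J]\le1/6$. By nesting and Claim~\ref{cl:basic}(a),
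\begin{equation}\label{eq:live}
\E[X]\le s(\Lambda\pi+\Lambda^{-2}).
\end{equation}

For each $e=\{v,w\}\in W$ with $v<w$, fix an endpoint $y_e$ of degree $d_G(e)$. This choice does not depend on $h$. Let $P'$ count the pairs $(e,u)$ such that $e\in W$, the vertex $u\notin e$ is a neighbor of $y_e$, and $(u;v,w)$ is sampled at level $i^*$. By Claim~\ref{cl:basic}(c),
\begin{equation}\label{eq:probes}
\E[P']=\pi\sum_{e\in W}d_G(e).
\end{equation}
An edge $e$ handled in Step 3 has at most $|C_{y_e}(e)|$ probes. At most one arc of $C_{y_e}(e)$ comes from the other endpoint of $e$. For every other arc $u\to y_e$ in this set, Claim~\ref{cl:basic}(b) shows that $(u;v,w)$ is sampled at level $I$, and hence at level $i^*$. Therefore
\begin{equation}\label{eq:dominate}
P\le X+P'.
\end{equation}

\medskip\noindent\textbf{One batch.}
Define
\begin{equation}\label{eq:Z}
Z=\frac{2s}{\Lambda^2}+\frac{r}{\bar m}\left(2s+\frac1\Lambda\sum_{e\in W}d_G(e)\right).
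\end{equation}
By \eqref{eq:live}--\eqref{eq:dominate}, $\E[X+P]\le Z$. By \eqref{eq:cn} and $s\le m\le\bar m$, we have $Z\le2s/\Lambda^2+2r(1+\kappa/\Lambda)$ and $\E[P']\le2r\kappa/\Lambda$. The three steps together have cache complexity
\[
O\bigl((1+J)\scan(r+s)+\sigma(r+s)(X+P)/B\bigr)
\]
and depth $O((1+J+P'/r)\log^2(r+s))$. Taking expectations proves part 2.

\medskip\noindent\textbf{The whole stream.}
Degrees only grow, so in any sum over batches we may replace $d_G(e)$ by its value after the last of those batches. If $\bar m$ is fixed, summing \eqref{eq:Z} and applying \eqref{eq:cn} gives $2m/\Lambda^2+2r(1+\kappa/\Lambda)$.

Otherwise, for each power of two $N$, group the batches after which the number of edges lies in $(N/2,N]$. Within a group, $r/\bar m\le2r/N$, the batch sizes add up to at most $N$, and the values $d_G(e)$ add up to at most $2\kappa N$. So the second terms of \eqref{eq:Z} contribute at most $4r(1+\kappa/\Lambda)$ per group. There are $O(\log 2m)$ groups, which proves part 3.

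\medskip\noindent\textbf{The worst-case variant.}
With $\bar m$ fixed, $i^*$ is fixed too. The variant gives up, and reports $0$ from then on, if Step 2 would raise the level or if Step 3 finds that $P>X+24r$. The number $P$ is known before the first round. Hence $J=0$ and there are at most $24$ rounds. The cache complexity is always $O(\sort(r+s))=O(\sort(r)+\sort(s))$, and the depth is always $O(\log^2(r+s))$. Giving up does not increase any cost, so parts 2 and 3 still hold.

The sets $S_{i^*}$ only grow, so on the event of Lemma~\ref{lem:accuracy} the first test has never been triggered. If $\Lambda\ge\kappa$, the sum of $P'$ over all batches so far has expectation at most $2\kappa m\pi\le2r$. By \eqref{eq:dominate} and Markov's inequality, the second test has been triggered with probability at most $1/12$. The failure probability is thus at most $1/4+1/12=1/3$. This completes the proof of Theorem~\ref{thm:main}.\qed

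\section{Evaluation}

Our evaluation is analytical, and we report no experiments. We compare the memory, cache cost, and running time with earlier bounds and with lower bounds. In the examples, $\eps$ is constant. A \emph{windmill} is a set of triangles that share one vertex and are otherwise disjoint.

\subsection{Memory and Cache Complexity}

For sufficiently small constant $\eps$, one-pass algorithms need $\Omega(m\Delta_E/\tau)$ bits~\cite{BOV13} and $\Omega(m\sqrt{\Delta_V}/\tau)$ bits~\cite{KP17} in the worst case. With $\Lambda=\Theta(\Delta_E+\sqrt{\Delta_V})$, our memory bound is therefore optimal in these parameters up to logarithmic factors, in the same sense as that of~\cite{JK21}.

For example, a windmill with $m/3$ triangles has $\Delta=2m/3$, $\Delta_E=1$, $\Delta_V=m/3$, and $\kappa=2$. The guarantee of~\cite{TPT13} calls for $r=\Theta(m)$. Theorem~\ref{thm:main}, including its worst-case part, calls for $r=\Theta(\sqrt m)$.

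Over a stream, the cache bound of~\cite{TPT13} pays for sorting every edge. When $\Lambda$ is constant, our bound does so too. For slightly larger $\Lambda$ and enough triangles, it matches the $\Omega(m/B)$ cost of reading the batches.

\begin{corollary}\label{cor:scan}
Suppose that a bound $\bar m=O(m)$ is supplied, that $L=O(\log m)$, and that for some $T\le\tau$,
\[
\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V},\sqrt{\log m}\}
\qquad\text{and}\qquad
\eps^2T\ge(\Lambda+\kappa)\log m .
\]
Let $r=\max\{L,\lceil224\,\bar m\Lambda/(\eps^2T)\rceil\}$, and let every batch but the last have at least $r$ edges. Then the algorithm returns an $(\eps,1/4)$-approximation with expected total cache complexity $O(m/B)$.
\end{corollary}

\begin{proof}
Accuracy is part 1 of Theorem~\ref{thm:main}. Since $\kappa\le\sqrt{2m}$,
\[
r\left(1+\frac\kappa\Lambda\right)=O\!\left(\frac{m(\Lambda+\kappa)}{\eps^2T}+L\sqrt m\right)=O\!\left(\frac m{\log m}\right).
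\]
By part 3, the numbers $Z$ add up to $O(m/\log m)$. Also $\sigma(r+s)=O(\log m)$, and the terms $\scan(r+s)$ add up to $O(m/B)$. Now apply part 2.
\end{proof}

Raising $\Lambda$ to $\sqrt{\log m}$ costs at most a factor of $O(\sqrt{\log m})$ in memory.

\subsection{Running Time}

On a sequential machine, hash tables can replace both the sorting and the batching.

\begin{theorem}\label{thm:seq}
Given $\eps\in(0,1)$, a number $T$ with $1\le T\le\tau$, and $\Lambda\ge\max\{\Delta_E,\sqrt{\Delta_V}\}$, a one-pass sequential algorithm computes an $(\eps,1/8)$-approximation using
\[
O\!\left(1+\frac{m\Lambda}{\eps^2T}\right)\text{ words}
\qquad\text{and}\qquad
O\!\left(m+\frac{m\kappa}{\eps^2T}\right)\text{ total time},
\]
both in expectation. It does not need to know $m$ or $\kappa$.
\end{theorem}

\begin{proof}
Fix the largest $i\ge0$ with $4^{-i}\ge56/(\eps^2T)$, or $i=0$ if there is none. Then $\pi_i\le224/(\eps^2T)$, and $i\le L$ because $T\le m^2\le4^L$. Keep a dictionary of the arcs in $S_i$. Keep a second dictionary that maps $(y,c)$ to the list, and the number, of stored arcs $u\to y$ with $[h(u)]_a=c$. With hashing independent of $h$, both take linear space and $O(1)$ expected amortized time per operation.

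Ignore any edge that is not live. For a live edge, walk through its shorter candidate list, test each probe in the first dictionary, and then insert the kept arcs of the edge. As in Lemma~\ref{lem:probes}, the number of successes over the stream is $Y_i$. Output $Y_i/\pi_i$.

The output is exact if $i=0$. Otherwise Claim~\ref{cl:variance} and Chebyshev's inequality bound the failure probability by $7/(\eps^2\tau\pi_i)\le1/8$. The set $S_i$ only grows, and its expected final size is at most $2m\Lambda\pi_i$. The argument for \eqref{eq:probes} and \eqref{eq:dominate}, together with \eqref{eq:cn}, bounds the expected number of probes by $m+2\kappa m\pi_i$.
\end{proof}

To see the gain over the earlier algorithms on one input, take the disjoint union of $K_{n,n}$ and $n^{2/3}$ windmills with $n^{1/3}$ triangles each. Here $m=\Theta(n^2)$, $\tau=\Delta=\kappa=n$, and $\Lambda=\Theta(n^{1/6})$ suffices. The space bounds of~\cite{PTTW13,TPT13}, \cite{PT12}, and~\cite{KP17} are of order $m$, $m^{3/4}$, and $m^{2/3}$, respectively. The algorithm of~\cite{JK21} uses $O(m^{7/12})$ words. However, a typical vertex of $K_{n,n}$ then has about $n^{1/6}$ stored neighbors, so walking through the shorter lists takes about $m^{13/12}$ steps. Theorem~\ref{thm:seq} gives $O(m^{7/12})$ words and $O(m)$ time.

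The BMM conjecture states that no combinatorial algorithm (informally, one that avoids fast matrix multiplication) detects a triangle in an $N$-vertex graph in time $O(N^{3-\eta})$ for a constant $\eta>0$~\cite{VW18}. See~\cite{CLW26} for a recent upper bound. Under this conjecture, a combinatorial algorithm cannot improve the term $m\kappa/T$ polynomially in the following range, even with unlimited memory and $\Delta_E,\Delta_V\le1$.

\begin{proposition}\label{prop:lower}
Fix constants $0\le\beta<\alpha$ with $2\alpha+\beta\le1$, and $\gamma\in(0,1)$. Put $k=\lfloor m^\alpha\rfloor$ and $T=\lfloor m^\beta\rfloor$. Consider graphs with at most $m$ edges and degeneracy at most $k$ that have either no triangle or exactly $T$ triangles, all vertex-disjoint. If a combinatorial algorithm distinguishes the two cases with probability $3/4$ in expected time $O((mk/T)^{1-\gamma})$, then the BMM conjecture fails for randomized algorithms.
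\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

Given a suitable bound $\Lambda$, the maximum degree in the batch-parallel result of~\cite{TPT13} can be replaced by $\max\{\Delta_E,\sqrt{\Delta_V},\kappa\}$, and for large $\Lambda$ most of the sorting can be avoided. The degeneracy can also be dropped from the memory bound, at the price of more rounds of probes. We do not know how to obtain the same bounds without being given $\Lambda$, or the worst-case bounds without a bound on the stream length.

\appendix
\section{Reduction from Triangle Detection}\label{app:lower}

The proof of Proposition~\ref{prop:lower} combines three standard devices: isolation by random sampling, splitting into blocks as in~\cite{VW18}, and duplication to multiply the triangle count (compare~\cite{CEV24}).

\begin{proof}
By taking three copies of the vertex set, we may assume that the detection instance is tripartite with parts of size $N$. Set $m=N^2$, so that $k\le N$ and $Tk^2\le m$.

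\emph{Isolation.} For each triple of rates in $\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}^3$, retain the vertices of the three parts independently at the corresponding rates. Suppose that the graph has a triangle. For a suitable first rate, with constant probability exactly one retained vertex of the first part lies in a triangle. Given that, some second rate leaves exactly one partner for it in a triangle, with constant probability. Some third rate then does the same for the last vertex. We draw one sample for each part and rate, and try all $O(\log^3N)$ combinations. With constant probability, one of these graphs has exactly one triangle. A constant number of repetitions raises the probability to $9/10$.

\emph{Splitting and copying.} In each sampled graph, divide the parts into blocks of at most $\lfloor k/2\rfloor$ vertices, using $O(N/k)$ blocks. Each choice of one block per part induces a \emph{piece} with at most $k^2$ edges and maximum degree at most $k$. Every triangle lies in exactly one piece. Collect the $O((N/k)^3)$ pieces into groups of at most $\lfloor m/(Tk^2)\rfloor\ge1$ pieces, using $O(N^3T/(mk))$ groups. For each group, form the disjoint union of $T$ copies of each of its pieces. This graph has at most $m$ edges and degeneracy at most $k$.

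If the input is triangle-free, so is every graph formed. If a sampled graph has exactly one triangle, then one of its groups yields exactly $T$ triangles, all vertex-disjoint. Run the assumed algorithm $O(\log N)$ times on each graph formed, stop each run at ten times its expected-time bound, and take the majority answer. On an input of either promised kind, a run finishes and is correct with probability at least $0.65$. So with high probability all the majorities on such inputs are correct. Report a triangle if any majority does.

Up to polylogarithmic factors, the total time is
\[
\frac{N^3T}{mk}\left(m+\Bigl(\frac{mk}T\Bigr)^{1-\gamma}\right)
\le N^3\left(\frac Tk+m^{-\gamma}\right).
\]
Since $\beta<\alpha$ and $\gamma>0$, the time is $O(N^{3-\eta})$ for some constant $\eta>0$.
\end{proof}

\end{document}
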